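\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\CS}{C_{\rm S}}
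\newcommand{\CP}{C_{\rm P}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title[Characterizations of the approximate Shearer inequality]{Characterizations of the strong approximate Shearer inequality for pair interactions and for Hamiltonians with bounded Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give necessary and sufficient conditions for a spin system without hard constraints to satisfy an approximate Shearer inequality uniformly in the external fields. For two-valued spins and any Hamiltonian whose discrete Hessian is bounded in operator norm, the inequality is equivalent to a field-uniform Poincar\'e inequality for the Glauber dynamics. If the Hamiltonian is also a polynomial of bounded degree, it is equivalent to a field-uniform bound on the covariance matrix of the spins. No bound on vertex degrees or on marginals is needed, and the temperature need not be high. In particular, we obtain entropy factorization for all block dynamics of mixed $p$-spin glasses at high temperature. For pair interactions with any fixed number of spin values we need no a priori assumption: the inequality holds if and only if the interaction matrix and the covariance matrices are bounded, and also if and only if the correlation matrices are uniformly well conditioned.
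\end{abstract}

\maketitle

\section{Introduction}
Let $V$ be a set of $n$ sites, let $H$ be a real function on $\Omega=\{-1,1\}^V$, and consider the Gibbs measures
\begin{equation}\label{gibbs}
\mu^h(x)=\frac1{Z(h)}\exp\big(H(x)+\scalar hx\big),\qquad h\in\R^V.
\end{equation}
A quadratic $H$ gives the Ising model on a weighted graph, and a random polynomial $H$ gives a spin glass. A block dynamics repeatedly picks a random set of sites and resamples their spins given the others. When $H=0$, Shearer's inequality says that each step removes at least a fraction $\gamma$ of the relative entropy, where $\gamma$ is the least probability with which a site is picked. An approximate Shearer inequality gives the same conclusion for an interacting system, up to a constant factor that does not depend on how the blocks are picked. It therefore controls all block dynamics at once.

This inequality was introduced by Caputo and Parisi \cite{CP}, who proved it on $\mathbb Z^d$ under strong spatial mixing. Building on \cite{CLV}, Blanca et al.\ \cite{BCCPSV} derived it from spectral independence \cite{ALO} on graphs of bounded degree, and Caputo and Salez \cite{CS} derived it from a curvature condition. Recently Guo and Pan \cite{GP} removed the degree bound from \cite{BCCPSV}, for pair interactions. They keep the assumption that all conditional marginals are bounded below. For the Ising model this forces the absolute values of the couplings at each site to have a bounded sum, which excludes mean field spin glasses.

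Caputo, Chen and Parisi \cite{CCP} reached spin glasses with pair interactions by means of stochastic localization \cite{Eld,CE} and the decomposition of Bauerschmidt and Bodineau \cite{BB}. They proved a \emph{strong} approximate Shearer inequality, that is, one uniform in the external fields, when the spectrum of the interaction matrix has width less than one, and for the Ising model in the tree uniqueness regime. More is known about single-site updates. The Glauber dynamics has a spectral gap of order $1/n$ for mixed $p$-spin glasses at high temperature \cite{ABXY}, for every Hamiltonian with a small Hessian \cite{AJKPV24}, and for Ising models well beyond the spectral width condition \cite{Wang,GSZ}. Single-site entropy factorization for $p$-spin glasses is also proved in \cite{AJKPV24}. These works do not treat general blocks.

Here we ask what the strong approximate Shearer inequality is equivalent to. Our first result is that, if the Hessian of $H$ is bounded in operator norm by any constant, then a spectral gap for the Glauber dynamics under all fields already implies entropy factorization for all blocks. Our second result is that, if $H$ is moreover a polynomial of bounded degree, then it is enough to bound the covariance matrix of the spins under all fields. In both cases the converse is immediate. These statements are analogues, with no underlying geometry, of the equivalences of Stroock and Zegarlinski \cite{SZ} for lattice systems.

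Our third result concerns $q$-valued spins with arbitrary pair interactions, the main class studied in \cite{CCP}. There we show that the bound on the Hessian is also necessary, and this gives a complete characterization. In one of its forms, it says that the strong approximate Shearer inequality holds exactly when, under all fields, the variance of a sum of single-site functions is comparable to the sum of their variances.

In \cite{CCP} the localization process switches the interaction off and ends at a product measure. That construction relies on the interaction being quadratic. For general $H$ we leave the interaction alone and reveal the spins at random times. We compare the rate at which this dissipates the total entropy with the rates at which it dissipates the block entropies. The error at a hidden site can be written in terms of the same system with that site revealed. Late in the process few sites are hidden, and the error gains a small factor from this alone. So we never have to control the rare regions where the hidden spins still interact strongly.

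\section{Setting and main results}
\subsection{Spin system}
For $F:\Omega\to\R$ write $F^i(x)$ for the value of $F$ after flipping $x_i$, and set $\partial_iF=\frac12x_i(F-F^i)$. This is the partial derivative of the multilinear polynomial that agrees with $F$ on $\Omega$, and we identify $H$ with its multilinear polynomial. Let $\nabla F=(\partial_iF)_i$ and $\nabla^2F=(\partial_i\partial_jF)_{i,j}$. With $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm, define
\[
\lip(F)=\max_{x}|\nabla F(x)|,\qquad K(H)=\max_{x}\|\nabla^2H(x)\|.
\]
If $H(x)=\frac12\scalar x{Jx}$ with $J$ symmetric and zero on the diagonal, then $K(H)=\|J\|$.

\subsection{Entropy factorizations and block dynamics}
For a probability $\mu$ and $f\ge0$, let $\ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. For $A\subset V$, we write $\ent_Af$ and $\var_Af$ for the entropy and the variance under the conditional law given the spins outside $A$. For nonnegative weights $\alpha=(\alpha_A)_{A\subset V}$, put $\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A$.

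Let $\CS$, $\CP$ and $\chi$ be the least constants such that, for every $\mu=\mu^h$,
\begin{align}
\gamma(\alpha)\ent_\mu f&\le \CS\sum_{A}\alpha_A\,\mu(\ent_Af)&&\text{for all $\alpha$ and $f\ge0$},\label{shearer}\\
\var_\mu F&\le \CP\sum_i\mu(\var_iF)&&\text{for all $F$},\label{poincare}\\
\var_\mu\scalar ux&\le\chi\,|u|^2&&\text{for all $u\in\R^V$}.\notag
\end{align}
Inequality \eqref{shearer} is the \emph{strong approximate Shearer inequality} of \cite{CCP}. Inequality \eqref{poincare} says that the Glauber dynamics has spectral gap at least $1/(n\CP)$ for every $h$. Taking $f=1+\varepsilon F$ and letting $\varepsilon\to0$ turns \eqref{shearer} into the same inequality for variances. Hence
\begin{equation}\label{easy}
1\le\chi\le\CP\le\CS .
\end{equation}
If $\alpha$ is a probability vector, the $\alpha$-block dynamics resamples $A$ with probability $\alpha_A$. By \eqref{shearer} it contracts relative entropy by a factor $1-\gamma(\alpha)/\CS$ per step. Its mixing time is therefore $O(\CS\gamma(\alpha)^{-1}\log n)$ whenever $\log(1/\min_x\mu(x))$ is polynomial in $n$; see \cite[Section 2.3]{CCP}.

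\subsection{Main results}
The next two theorems reverse the inequalities \eqref{easy}. None of the constants depends on $n$.

\begin{theorem}\label{thm:gap}
For all $K,P\ge1$ there is a constant $C(K,P)$ such that every $H:\{-1,1\}^V\to\R$ with $K(H)\le K$ and $\CP\le P$ satisfies $\CS\le C(K,P)$.
\end{theorem}

\begin{theorem}\label{thm:cov}
For all $K,\chi_0,d\ge1$ there is a constant $C(K,\chi_0,d)$ such that every polynomial $H:\{-1,1\}^V\to\R$ of degree at most $d$ with $K(H)\le K$ and $\chi\le\chi_0$ satisfies $\CS\le C(K,\chi_0,d)$.
\end{theorem}

The hypotheses involve only the given $H$, and no other temperature. The constants grow quickly with $P$ and $\chi_0$, so the theorems do not give useful bounds at a critical point.

\begin{corollary}\label{cor:small}
There are absolute constants $K_0>0$ and $C_0$ such that every $H:\{-1,1\}^V\to\R$ with $K(H)\le K_0$ satisfies $\CS\le C_0$.
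\end{corollary}
\begin{proof}
It is proved in \cite{AJKPV24} that the Glauber dynamics for $\mu^0$ has spectral gap at least $c/n$ when $K(H)\le K_0$, for absolute constants $c,K_0>0$. Adding a linear function to $H$ does not change $K(H)$. So $\CP\le1/c$, and Theorem \ref{thm:gap} applies.
\end{proof}

The mixed $p$-spin glass has Hamiltonian
\[
H(x)=\sum_{p\ge2}\frac{\beta_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p\ \rm distinct}\xi_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},
\]
where the $\xi$'s are independent standard normal variables. Put $\beta_*^2=\sum_pp^4\beta_p^2$.

\begin{corollary}\label{cor:pspin}
With probability at least $1-2e^{-n}$ the following hold. If $\beta_*\le K_0/6$, then $\CS\le C_0$. If $\beta_p=0$ for $p>d$, then for any value of $\beta_*$ the constant $\CS$ is bounded in terms of $\chi$, $\beta_*$ and $d$ only.
\end{corollary}
\begin{proof}
For fixed $x$ and a unit vector $u$, the variable $\scalar u{\nabla^2H(x)u}$ is a centered Gaussian with variance at most $\beta_*^2/n$. Take a union bound over $x$ and over a $\frac14$-net of the sphere with at most $9^n$ points. It gives $K(H)\le6\beta_*$ outside an event of probability $2\cdot18^ne^{-9n/2}\le2e^{-n}$. Now use Corollary \ref{cor:small} and Theorem \ref{thm:cov}.
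\end{proof}

For the Sherrington--Kirkpatrick model, with couplings of variance $\beta^2/n$, Wang \cite[Theorem 3.1]{Wang} proved that $\CP\le(1-2\beta-o(1))^{-1}$ with high probability if $\beta<1/2$. By Theorem \ref{thm:gap}, $\CS$ is then bounded in this range as well. The range in \cite{CCP} is $\beta<1/4$.

\subsection{Pair interactions}
Now let $\sigma\in[q]^V$ and $\eta^i_a=\ind_{\sigma_i=a}$. Every system with real pair potentials can be written as
\begin{equation}\label{pair}
\mu^h(\sigma)\propto\exp\big(\scalar\eta{\Gamma\eta}+\scalar h\eta\big),\qquad h\in\R^{qn},
\end{equation}
with $\Gamma$ symmetric. By moving single-site terms into $h$, we may and do assume that $\Gamma(i,a;j,b)=0$ whenever $i=j$, $a=q$ or $b=q$. Define $\CS$ by \eqref{shearer}, and let $R=2\sup_h\|\cov_{\mu^h}(\eta)\|$. Let $C_2$ and $L$ be the least constants such that, for every $\mu=\mu^h$, every $A\subset V$ and all functions $F,f_i$,
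\begin{gather}
\var_\mu F\le C_2\big(\mu(\var_AF)+\mu(\var_{A^c}F)\big),\label{twoblock}\\
\frac1L\sum_i\var_\mu f_i(\sigma_i)\le\var_\mu\Big(\sum_if_i(\sigma_i)\Big)\le L\sum_i\var_\mu f_i(\sigma_i).\label{linear}
\end{gather}
For $q=2$, \eqref{linear} says that the correlation matrix of the spins has its spectrum in $[1/L,L]$.

\begin{theorem}\label{thm:pair}
There is a nondecreasing function $\Psi:[1,\infty)\to[1,\infty)$ such that every system of the form \eqref{pair} satisfies
\begin{enumerate}
\item[(a)] $\CS\le\exp\big(R\,(\lambda_{\max}(\Gamma)-\lambda_{\min}(\Gamma))\big)$,
\item[(b)] $R\le L\le4C_2\le4\CS$,
\item[(c)] $\|\Gamma\|\le(q-1)^2\,\Psi(L)$.
\end{enumerate}
Hence, on any family of such systems with $q$ fixed, if one of the four quantities $\CS$, $C_2$, $L$, $R+\|\Gamma\|$ is bounded, then so are the other three.
\end{theorem}

\begin{remark}\rm
The bound on $K(H)$ cannot be dropped from Theorems \ref{thm:gap} and \ref{thm:cov}. For $H(x)=-n^{-1/2}(\sum_ix_i)^2$ the constant $\CP$ stays bounded, by Mikulincer and Sohn \cite[Theorem 1]{MS}, while $\CS\to\infty$ by Theorem \ref{thm:pair}. On the other hand, that bound is not necessary for every Hamiltonian. If $H$ is the indicator of one configuration, then $K(H)\ge(n-1)/4$, but $\CS$ is bounded because $\mu^h$ is a bounded perturbation of a product measure. We do not know whether the degree bound in Theorem \ref{thm:cov} is needed.
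\end{remark}

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}
In this section $C$ and $c$ denote positive constants that depend only on $K$ and $P$. They may change from line to line.

\subsection{Local fields and pinned measures}
The \emph{local field} $g_i=\partial_iH$ does not depend on $x_i$, and $\lip(g_i)\le K$. We use the Hessian bound mostly through the following chain rule.

\begin{lemma}\label{lem:chain}
Fix $x\in\Omega$, and let $J=\nabla^2H(x)$ and $r=\max_{i,j}|J_{ij}|\le K$. Let $\varphi_i\in C^2(\R)$, and suppose that $|\varphi_i'|,|\varphi_i''|\le b_i$ on $[g_i(x)-2r,g_i(x)+2r]$. Then the gradient of $\sum_i\varphi_i(g_i)$ at $x$ has norm at most $2K^2|b|$.
\end{lemma}
\begin{proof}
Flipping $x_j$ changes $g_i$ by $-2x_jJ_{ij}$. By Taylor's formula, $\partial_j[\varphi_i(g_i)]$ differs from $\varphi_i'(g_i)J_{ij}$ by at most $b_iJ_{ij}^2$. The symmetric matrix $(J_{ij}^2)$ has row sums at most $K^2$, so its norm is at most $K^2$. The gradient thus has norm at most $(K+K^2)|b|$.
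\end{proof}

Let $\cT$ be the set of measures obtained from some $\mu^h$ by conditioning on the values of some of the spins. We call those sites \emph{pinned} and the others \emph{free}. Each $\pi\in\cT$ is a limit of measures $\mu^h$, so it satisfies \eqref{poincare}. In particular
\begin{equation}\label{gradP}
\var_\pi F\le P\,\pi(|\nabla F|^2),\qquad\pi\in\cT.
\end{equation}
Suppose that $j$ is pinned to $a$ in $\rho\in\cT$. Let $\rho^j\in\cT$ be the measure obtained by changing this pinned value to $-a$. Then
\begin{equation}\label{flip}
\rho^j(F)=\rho(w_jF^j),\qquad w_j=w_j^\rho:=\frac{e^{-2ag_j}}{\rho(e^{-2ag_j})}.
\end{equation}
The function $w_j$ does not depend on $x_j$, and the corresponding function for $\rho^j$ is $1/w_j$.

\begin{lemma}\label{lem:overlap}
If $j$ is pinned in $\rho\in\cT$, then $\rho(\log^2w_j)\le16K^2P$.
\end{lemma}
\begin{proof}
Put $\ell=\log w_j$. A suitable choice of $h_j$ shows that $\bar\rho=\frac12(\rho+\rho^j)$ lies in $\cT$. So $\var_{\bar\rho}\ell\le4K^2P$. Jensen's inequality gives $\rho(\ell)\le0\le\rho^j(\ell)$. Therefore
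\[
\rho(\ell^2)\le\var_\rho\ell+\big(\rho^j(\ell)-\rho(\ell)\big)^2\le4\var_{\bar\rho}\ell.\qedhere
\]
\end{proof}

\subsection{Localization process}\label{sec:loc}
Write $D(\nu|\pi)$ for relative entropy, and $\nu_B$ for the marginal of $\nu$ on $B$. Set
\[
D_A(\nu|\pi)=D(\nu|\pi)-D(\nu_{A^c}|\pi_{A^c}).
\]
This quantity is convex in $\nu$ and nondecreasing in $A$. It equals $\pi(\ent_Af)$ when $\nu=f\pi$. Set also
\[
\cI(\nu|\pi)=\sum_jD(\nu_{\{j\}}|\pi_{\{j\}}),\qquad
\cN(\nu|\pi)=\sup_{\lip(G)\le1}\big(\nu(G)-\pi(G)\big).
\]
We will use the elementary fact that two laws $r,p$ on $\{-1,1\}$ satisfy
\begin{equation}\label{binary}
(r_a-p_a)^2\le2\max(r_a,p_a)\,D(r|p),\qquad a=\pm1.
\end{equation}

Let $\pi\in\cT$, and let $\nu$ have the same support as $\pi$. Draw $X\sim\nu$, and reveal each free coordinate of $X$ at an independent exponential time of mean one. Let $S_t$ be the set of sites still hidden at time $t$, and let $\cF_t$ be the information revealed by then. Let $\nu_t,\pi_t$ be the measures $\nu,\pi$ conditioned on the revealed values. This is the coordinate localization of \cite{CE} in continuous time. The pair $(\nu_t,\pi_t)$ is a Markov process, and we call its value the \emph{state}. Write $\cI_t=\cI(\nu_t|\pi_t)$, $\cN_t=\cN(\nu_t|\pi_t)$ and $\Phi(t)=\E D(\nu_t|\pi_t)$. The chain rule for relative entropy gives
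\begin{equation}\label{diss}
\Phi(t)=\int_t^\infty\E\,\cI_s\,ds.
\end{equation}

The small factor mentioned in the introduction comes from the following identity. For each $j$, let $U_j$ be a function defined on the states in which $j$ is pinned. For $j\in S_t$, write $U_j[a]$ for its value at the current state with the extra pinning $x_j=a$. Then
\begin{equation}\label{swap}
\E\sum_{j\in S_t}\sum_{a=\pm1}\nu_t(x_j=a)\,U_j[a]=\frac1{e^t-1}\,\E\sum_{j\in S_0\setminus S_t}U_j(\nu_t,\pi_t).
\end{equation}
Indeed, for $j\in S_0$ the event $\{j\in S_t\}$ has probability $e^{-t}$, and it is independent of $X$ and of $S_t\setminus\{j\}$. The same independence underlies the EXIT functions of coding theory \cite{MMU}.

The next lemma is a known form of entropic independence \cite{AJKPV22,CE}.

\begin{lemma}\label{lem:EI}
One has $\cI(\nu|\pi)\le P\,D(\nu|\pi)$. Consequently $\Phi(t)\ge e^{-Pt}\Phi(0)$.
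\end{lemma}
\begin{proof}
Restrict to the free sites, and let $\Lambda^*$ be the Legendre transform of $u\mapsto\log\pi(e^{\scalar ux})$. Then $D(\nu|\pi)\ge\Lambda^*(m)$, where $m=\nu(x)$. The Hessian of $\Lambda^*$ at $m$ is the inverse covariance matrix of the tilt of $\pi$ with mean $m$. By \eqref{poincare} for linear functions, it is at least $P^{-1}\diag((1-m_j^2)^{-1})$. This is $P^{-1}$ times the Hessian of $\cI$ as a function of $m$. Both $\Lambda^*$ and $\cI$ vanish to first order at $\pi(x)$, so $\cI\le P\Lambda^*$. The last claim follows from \eqref{diss}.
\end{proof}

\subsection{Transport estimate}
We show that $\cN$ is controlled mainly by the entropy dissipated in the first few units of time. Let $\kappa(s)=(e^s-1)^{-1/2}$. This function is integrable on $(0,\infty)$.

\begin{proposition}\label{prop:transport}
For $\pi$ and $\nu$ as above,
\begin{equation}\label{transport}
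\cN(\nu|\pi)\le C\cJ,\qquad\text{where}\quad\cJ=\int_0^\infty\kappa(s)\,(\E\,\cI_s)^{1/2}\,ds.
\end{equation}
Moreover $\cN(\nu|\pi)^2\le C\,D(\nu|\pi)$, and for all $T\ge0$,
\begin{equation}\label{square}
\int_T^\infty\E\,\cN_t^2\,dt\le C\,\Phi(T).
\end{equation}
\end{proposition}

\begin{proof}
Write $D=D(\nu|\pi)$. First note that
\begin{equation}\label{JD}
\cJ\le C\sqrt D.
\end{equation}
On $[0,1]$ this follows from $\E\,\cI_s\le PD$. On $[1,\infty)$ it follows from Cauchy--Schwarz and \eqref{diss}.

To prove \eqref{transport} we need a bound on the second moment of $w_j$, which is not yet available. We therefore run the argument twice, the first time with $w_j$ truncated.

\emph{Step 1: changing a pinned spin.}
Fix $G$ with $\lip(G)\le1$, and fix $M\in(1,\infty]$. For $\rho\in\cT$ and $j$ pinned in $\rho$, define
\begin{gather*}
\omega_j=\frac{w_j}{1+w_j/M},\qquad\zeta_j=\frac1{1+Mw_j},\\
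e_j(\rho)=\rho\big(\omega_j(G^j-G)\big)+\cov_\rho(\omega_j,G),\qquad e_j'(\rho)=\cov_\rho(\zeta_j,G).
\end{gather*}
For $M=\infty$ this means $\omega_j=w_j$ and $\zeta_j=0$. Let $m=\sup\rho(\omega_j^2)$ and $z=\sup\rho(\zeta_j)$, where the suprema are over all such $\rho$ and $j$.

As a function of $g_j$, the first two derivatives of $\omega_j$ are bounded by $4\omega_j$, and $\log\omega_j$ is $2$-Lipschitz. Lemma \ref{lem:chain} and \eqref{gradP} then give $\var_\rho(\sum_jv_j\omega_j)\le Cm|v|^2$. In the same way, $\var_\rho(\sum_jv_j\zeta_j)\le C|v|^2$. Also $\var_\rho G\le P$ and $\sum_j(G^j-G)^2\le4$. By Cauchy--Schwarz,
\begin{equation}\label{ebounds}
\sum_{j\ \rm pinned}\big(e_j(\rho)^2+e_j'(\rho)^2\big)\le C(1+m),\qquad|e_j'(\rho)|\le\sqrt{Pz}.
\end{equation}
Let $\tilde\zeta=w_j/(M+w_j)$, which is the function $\zeta_j$ of the measure $\rho^j$. Since $\omega_j=w_j(1-\tilde\zeta)$, formula \eqref{flip} gives $e_j(\rho)=\rho^j\big((1-\tilde\zeta)(G-\rho(G))\big)$. That is,
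\begin{equation}\label{twosided}
\big(1-\rho^j(\tilde\zeta)\big)\big(\rho^j(G)-\rho(G)\big)=e_j(\rho)+e_j'(\rho^j).
\end{equation}

\emph{Step 2: integration along the process.}
Assume that $z\le1/2$. For $j\in S_s$, let $r$ and $p$ be the laws of $x_j$ under $\nu_s$ and $\pi_s$. Put $k_j=D(r|p)$ and $\pi_{s,a}=\pi_s(\cdot\,|\,x_j=a)$. Choose $a$ so that $\Delta_j=r_a-p_a\ge0$. Revealing $j$ changes $\pi_s(G)$ on average by $\Delta_j(\pi_{s,a}(G)-\pi_{s,-a}(G))$. Since $\E\,\pi_s(G)\to\nu(G)$ as $s\to\infty$,
\[
\nu(G)-\pi(G)=\int_0^\infty\E\sum_{j\in S_s}\Delta_j\big(\pi_{s,a}(G)-\pi_{s,-a}(G)\big)\,ds.
\]
By \eqref{binary} we have $\Delta_j\le\sqrt{2r_ak_j}$ and $\Delta_j^2\le2(r_{-a}+\Delta_j)k_j$. The latter implies $\Delta_j\le\sqrt{2r_{-a}k_j}+2k_j$. By \eqref{twosided} with $\rho=\pi_{s,a}$, the $j$-th term is at most
\[
2\Delta_j\big(|e_j(\pi_{s,a})|+|e_j'(\pi_{s,-a})|\big)
\le4\Big(k_j\sum_{b=\pm1}r_b\,(e_j^2+e_j'^2)(\pi_{s,b})\Big)^{1/2}+4\sqrt{Pz}\,k_j.
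\]
Now sum over $j$, and use Cauchy--Schwarz, then \eqref{swap}, then \eqref{ebounds}. Together with \eqref{diss}, this gives
\begin{equation}\label{truncated}
\cN(\nu|\pi)\le C\sqrt{1+m}\;\cJ+4\sqrt{Pz}\;D.
\end{equation}

\emph{Step 3: removing the truncation.}
Lemma \ref{lem:overlap} gives $z\le M^{-1/2}+64K^2P/\log^2M$. Choose a finite $M$, depending only on $K$ and $P$, such that $4\sqrt{Pz}\le1/(8K)$. Since $m\le M^2$, \eqref{truncated} and \eqref{JD} yield
\[
4K\cN(\nu|\pi)\le C\sqrt D+\tfrac12D\le D+C.
\]
Take $\nu\propto e^{\pm4g_j}\pi$. Then, for all $\pi\in\cT$ and all $j$,
\[
\log\pi\big(e^{\pm4(g_j-\pi(g_j))}\big)=\pm4\big(\nu(g_j)-\pi(g_j)\big)-D\le C.
\]
With Jensen's inequality for the denominator in \eqref{flip}, this gives $\rho(w_j^2)\le C$. We may now take $M=\infty$, for which $m\le C$ and $z=0$. Then \eqref{truncated} is \eqref{transport}.

The bound $\cN^2\le CD$ follows from \eqref{JD}. Finally, apply \eqref{transport} to the state at time $t$. The Markov property and Cauchy--Schwarz give $\E\,\cN_t^2\le C\int_0^\infty\kappa(s)\,\E\,\cI_{t+s}\,ds$. Integrating over $t\ge T$ proves \eqref{square}.
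\end{proof}

\subsection{One-site estimate}
Let $\cC$ be the set of $\varphi\in C^2(\R)$ with $|\varphi'|,|\varphi''|\le1$. For two probabilities on $\Omega$, define
\[
W_i(\rho,\pi)=\sup_{\varphi\in\cC}\big(\rho(\varphi(g_i))-\pi(\varphi(g_i))\big).
\]
The error term in the next lemma involves only measures in which $i$ is pinned. This is what will allow us to use \eqref{swap}.

\begin{lemma}\label{lem:onesite}
Let $i$ be free in $\pi\in\cT$, and let $\rho$ be any probability with the same support as $\pi$. Let $r,p$ be the laws of $x_i$ under $\rho,\pi$, and let $\rho_a,\pi_a$ be these measures conditioned on $x_i=a$. Then
\[
D(r|p)\le C\,D_{\{i\}}(\rho|\pi)+C\sum_{a=\pm1}r_a\,W_i(\rho_a,\pi_a)^2.
\]
\end{lemma}
\begin{proof}
View $\pi_+$ and $\pi_-$ as laws of the spins other than $x_i$, and put $\theta_a=\pi_{-a}/(\pi_++\pi_-)$. These are the weights of Bennett's acceptance ratio \cite{Ben}. We have $\theta_a=w/(1+w)$ with $w=w_i^{\pi_a}$, so $\theta_a$ is a logistic function of $g_i$. Moreover $\theta_+\pi_+=\theta_-\pi_-$. Let $\bar\theta$ be the total mass of this measure. By Lemma \ref{lem:overlap}, $\bar\theta\ge c$.

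Put $u_a=(r_a-p_a)/(2p_a)\ge-1/2$ and $\psi_a=\log(1+u_a\theta_a)$. Let $\psi$ be the function equal to $\psi_a$ on $\{x_i=a\}$. Since $\sum_ap_au_a=0$, the conditional $\pi$-expectation of $e^\psi$ given all spins but $x_i$ is one. The variational formula for relative entropy gives
\[
D_{\{i\}}(\rho|\pi)\ge\rho(\psi)=\sum_ar_a\,\pi_a(\psi_a)+\sum_ar_a\big(\rho_a(\psi_a)-\pi_a(\psi_a)\big).
\]
Write $k=D(r|p)$. By concavity of the logarithm, $\psi_a\ge\theta_a\log(1+u_a)$ and $\log(1+u_a)\ge\frac12\log(r_a/p_a)$. So the first sum is at least $\bar\theta k/2$.

For the second sum, observe that
\[
\frac{|u_a|\theta_a}{1+u_a\theta_a}\le m_a:=\min(2|u_a|,1)\le\frac{2|r_a-p_a|}{\max(r_a,p_a)}.
\]
Hence the first two derivatives of $\psi_a$ with respect to $g_i$ are bounded by $8m_a$. Also $r_am_a^2\le8k$, by \eqref{binary}. By Cauchy--Schwarz,
\[
\tfrac12\bar\theta k\le D_{\{i\}}(\rho|\pi)+32\Big(k\sum_ar_aW_i(\rho_a,\pi_a)^2\Big)^{1/2},
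\]
and the lemma follows.
\end{proof}

\subsection{Localization and block dynamics}
\begin{proof}[Proof of Theorem \ref{thm:gap}]
Fix $\mu=\mu^h$ and $\nu=f\mu$. By continuity and homogeneity we may assume $f>0$, $\mu(f)=1$ and $\gamma(\alpha)=1$. If $\sum_{A\ni i}\alpha_A>1$ for some $i$, move the excess weight from sets $A\ni i$ to the sets $A\setminus\{i\}$. This does not increase the right side of \eqref{shearer}. So we may also assume that
\begin{equation}\label{cover}
\sum_{A\ni i}\alpha_A=1\qquad\text{for all }i.
\end{equation}
We must show that $D(\nu|\mu)\le C\cB$, where $\cB=\sum_A\alpha_AD_A(\nu|\mu)$.

Run the process of Section \ref{sec:loc} from $(\nu,\mu)$. For each $A$, let $(\nu_t^A,\mu_t^A)$ be the pair $(\nu_t,\mu_t)$ conditioned in addition on the values $X_{A^c}$. Define $\cI_t^A$ and $\cN_t^A$ from this pair. Given $X_{A^c}$, it evolves as the same process started from the two conditional laws. Thus \eqref{diss} and \eqref{square} give
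\begin{equation}\label{blocks}
\int_0^\infty\E\,\cI_t^A\,dt=D_A(\nu|\mu),\qquad\int_0^\infty\E(\cN_t^A)^2\,dt\le C\,D_A(\nu|\mu).
\end{equation}

Let $Q_B$ be the kernel that resamples the spins in $B$ from $\mu$ given the other spins. For every site $i$, hidden or not, define the probability measure
\[
\rho^{(i)}_t=\sum_{A\ni i}\alpha_A\;\nu_t\,Q_{(A\cap S_t)\setminus\{i\}}.
\]

\emph{Hidden sites.} Let $i\in S_t$. The spin $x_i$ has the same law under $\rho_t^{(i)}$ and under $\nu_t$. For $A\ni i$ and $B=A\cap S_t$, the chain rule gives
\[
D_{\{i\}}(\nu_tQ_{B\setminus\{i\}}|\mu_t)\le D_B(\nu_tQ_{B\setminus\{i\}}|\mu_t)=\E\big[D\big((\nu^A_t)_{\{i\}}\big|(\mu^A_t)_{\{i\}}\big)\,\big|\,\cF_t\big].
\]
By convexity, it follows that
\[
\sum_{i\in S_t}D_{\{i\}}(\rho_t^{(i)}|\mu_t)\le\sum_A\alpha_A\,\E[\cI_t^A|\cF_t].
\]
None of the kernels in $\rho_t^{(i)}$ changes $x_i$. So conditioning $\rho_t^{(i)}$ on $x_i=a$ gives exactly the measure $\rho^{(i)}$ of the state with the extra pinning $x_i=a$. We apply Lemma \ref{lem:onesite} to $\rho_t^{(i)}$ and $\mu_t$, sum over $i\in S_t$, and use \eqref{swap}. The result is
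\begin{equation}\label{key}
\E\,\cI_t\le C\sum_A\alpha_A\,\E\,\cI_t^A+\frac C{e^t-1}\,\E\sum_{i\notin S_t}W_i(\rho_t^{(i)},\mu_t)^2.
\end{equation}

\emph{Revealed sites.} Fix the state at time $t$. Take functions $\varphi_i\in\cC$ and a unit vector $v$ that vanishes on $S_t$. Put $G_A=\sum_{i\in A}v_i\varphi_i(g_i)$. Lemma \ref{lem:chain} gives $\lip(G_A)\le2K^2|v_A|$. By \eqref{cover} we have $\sum_A\alpha_AG_A=G_V$ and $\sum_A\alpha_A|v_A|^2=1$. Also $\nu_tQ_{A\cap S_t}=\E[\mu_t^A|\cF_t]$ and $\nu_t=\E[\nu_t^A|\cF_t]$. Therefore
\begin{align*}
\sum_iv_i\,(\rho_t^{(i)}-\mu_t)(\varphi_i(g_i))&=\sum_A\alpha_A\,(\nu_tQ_{A\cap S_t}-\mu_t)(G_A)\\
&=(\nu_t-\mu_t)(G_V)-\sum_A\alpha_A\,\E\big[(\nu_t^A-\mu_t^A)(G_A)\,\big|\,\cF_t\big]\\
&\le2K^2\cN_t+2K^2\Big(\sum_A\alpha_A\,\E\big[(\cN_t^A)^2\big|\cF_t\big]\Big)^{1/2}.
\end{align*}
Taking the supremum over $v$ and over the $\varphi_i$, we get
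\[
\E\sum_{i\notin S_t}W_i(\rho_t^{(i)},\mu_t)^2\le C\,\E\,\cN_t^2+C\sum_A\alpha_A\,\E(\cN_t^A)^2.
\]

Insert this in \eqref{key} and integrate over $t\ge T$. By \eqref{diss}, \eqref{square} and \eqref{blocks},
\[
\Phi(T)\le C\cB+\frac C{e^T-1}\big(\Phi(T)+\cB\big),
\]
where $C$ does not depend on $T$. Choose $T$ so that $e^T-1=2C$. Then $\Phi(T)\le(2C+1)\cB$. Finally, Lemma \ref{lem:EI} gives $D(\nu|\mu)\le e^{PT}\Phi(T)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cov}}
By Theorem \ref{thm:gap} it suffices to bound $\CP$. In this section the constants depend only on $K,\chi_0,d$. We keep the notation of Section \ref{sec:gap}. Note that Lemma \ref{lem:chain} and the identities \eqref{flip} and \eqref{swap} do not use the Poincar\'e inequality.

\subsection{Covariance of the local fields}
The following lemma transfers the covariance bound from the spins to functions of the local fields. We first prove such a bound for a very noisy copy of the spins, and then extrapolate to zero noise. We use Chebyshev's bound: a polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^N$ at any $t$ with $|t|\ge1$.

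\begin{lemma}\label{lem:fields}
Let $\pi\in\cT$ and $\hat g_j=g_j-\pi(g_j)$. Then $\pi(e^{\lambda\hat g_j})\le e^{C\lambda^2}$ for all $\lambda\in\R$. Moreover, for all $u,v\in\R^V$ and $\lambda_j\in[-2,2]$,
\begin{equation}\label{fieldcov}
\var_\pi\Big(\sum_j(u_j+v_jx_j)\,e^{\lambda_j\hat g_j}\Big)\le C\big(|u|^2+|v|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $x\sim\pi$ and $Y=\varepsilon x+Z$, where $\varepsilon^2=1/(2\chi_0)$ and $Z$ is an independent standard Gaussian vector. The Hessian of the logarithm of the density of $Y$ is $-I$ plus $\varepsilon^2$ times the covariance of a tilt of $\pi$. It is therefore at most $-\frac12I$. By the Bakry--\'Emery criterion \cite{BGL}, $Y$ satisfies a Poincar\'e inequality with constant $2$, and its $1$-Lipschitz functions are sub-Gaussian with an absolute constant.

Define $s_0>1$ by $1/s_0=\E\tanh(\varepsilon+Z_1)$, and fix $s\in[s_0,2s_0]$. Given $x$ and $Y$, let the $y_i$ be independent signs with means $(s_0/s)\tanh Y_i$. Given $x$ alone, the $y_i$ are then independent with means $x_i/s$. For $G:\Omega\to\R$, the gradient of $\E[G(y)|Y]$ with respect to $Y$ has norm at most $\E[\,|\nabla G(y)|\,|\,Y]$. Conditioning on $Y$, we obtain
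\begin{equation}\label{noisy}
\var G(y)\le3\,\E|\nabla G(y)|^2,\qquad\E\,e^{G(y)-\E G(y)}\le e^{C\lip(G)^2}.
\end{equation}
Here we used two facts about the product law of $y$ given $Y$. The first is the Efron--Stein inequality. The second is sub-Gaussian concentration, which is the dual form of the bound $\cN^2\le CD$ in Proposition \ref{prop:transport} for $H=0$.

By multilinearity, $\|\nabla^2H\|\le K$ on the whole of $[-1,1]^V$. The entries of $\nabla^2H(ty)$ are polynomials in $t$ of degree at most $d$. So Chebyshev's bound shows that the Hamiltonian $y\mapsto H(sy)/s$ has Hessian bounded by $C$. Its local fields are $g_j(sy)$, and $\E[\hat g_j(sy)|x]=\hat g_j(x)$. By \eqref{noisy},
\begin{equation}\label{subg}
\E\,e^{\lambda\hat g_j(sy)}\le e^{C\lambda^2}.
\end{equation}
The first claim now follows from Jensen's inequality.

For $k\ge0$ consider the polynomial $R_k(\xi)=\sum_j(u_j+v_j\xi_j)\,\hat g_j(\xi)^k$ on $\R^V$. Its degree is at most $dk+1$. The discrete gradient of $y\mapsto R_k(sy)$ is the sum of two vectors. One is $(sv_j\hat g_j(sy)^k)_j$. The other is the gradient computed with the coefficients $u_j+sv_jy_j$ held fixed, and Lemma \ref{lem:chain} applies to it. So the squared norm of the gradient is at most
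\[
C^{k+1}\sum_j(u_j^2+v_j^2)\big(1+|\hat g_j(sy)|\big)^{2k}.
\]
By \eqref{noisy} and \eqref{subg}, for all $s\in[s_0,2s_0]$,
\[
V_k(s):=\var_\pi\big(\E[R_k(sy)|x]\big)\le\var R_k(sy)\le C^{k+1}\,k!\,\big(|u|^2+|v|^2\big).
\]
Now $\E[(sy_i)^l|x]$ equals $s^l$ for even $l$, and $s^{l-1}x_i$ for odd $l$. Hence $\E[R_k(sy)|x]$ is a polynomial in $s$ of degree at most $dk+1$, and its value at $s=1$ is $R_k(x)$. It follows that $V_k$ is a polynomial of degree at most $2(dk+1)$, with $V_k(1)=\var_\pi R_k$. By Chebyshev's bound,
\[
\var_\pi R_k\le6^{2(dk+1)}\max_{[s_0,2s_0]}V_k\le C^{k+1}\,k!\,\big(|u|^2+|v|^2\big).
\]
To prove \eqref{fieldcov}, expand the exponentials and apply this bound with the coefficients $\lambda_j^ku_j$ and $\lambda_j^kv_j$. The standard deviations of the terms are summable, because $\sum_k2^k(C^{k+1}k!)^{1/2}/k!<\infty$.
\end{proof}

\subsection{The Poincar\'e inequality}
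\begin{proof}[Proof of Theorem \ref{thm:cov}]
Fix $\mu=\mu^h$ and $F$, and put $\cE=\sum_j\mu(\var_jF)$. Run the process of Section \ref{sec:loc} with $\nu=\pi=\mu$, and let $\Upsilon(t)=\E\var_{\mu_t}F$. For $j\in S_t$, write $p_a=\mu_t(x_j=a)$ and $\pi_a=\mu_t(\cdot\,|\,x_j=a)$. Then
\[
-\Upsilon'(t)=\E\sum_{j\in S_t}p_+p_-\big(\pi_+(F)-\pi_-(F)\big)^2.
\]
For $j$ pinned in $\rho$, put $c_j(\rho)=\cov_\rho(F,w_j)$. By \eqref{flip}, for either value of $a$,
\[
\pi_{-a}(F)-\pi_a(F)=-2a\,\pi_{-a}(\partial_jF)+c_j(\pi_a).
\]
Viewing $\pi_\pm$ as laws of the spins other than $x_j$, we have
\[
\mu_t(\var_jF)\ge4p_+p_-\sum\min(\pi_+,\pi_-)\,(\partial_jF)^2.
\]
Lemma \ref{lem:fields} gives $\rho(1/w_j)\le C$, so $\sum\pi_b^2/\min(\pi_+,\pi_-)\le C$ for $b=\pm1$. By Cauchy--Schwarz, $p_+p_-\,\pi_b(\partial_jF)^2\le C\mu_t(\var_jF)$. Since $\E\sum_{j\in S_t}\mu_t(\var_jF)=e^{-t}\cE$, we obtain
\[
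-\Upsilon'(t)\le Ce^{-t}\cE+2\,\Xi(t),\qquad\Xi(t):=\E\sum_{j\in S_t}\min_{a=\pm1}c_j(\pi_a)^2.
\]

We bound $\Xi$ in two ways. For a pinned site, $w_j$ is $e^{\pm2\hat g_j}$ times a constant that is at most one. So \eqref{fieldcov} and Cauchy--Schwarz give $\sum_{j\notin S_t}c_j(\mu_t)^2\le C\var_{\mu_t}F$. By \eqref{swap},
\[
\Xi(t)\le\frac{C\,\Upsilon(t)}{e^t-1}.
\]
Alternatively, for each $j\in S_t$ choose $a$ with $p_a\ge1/2$. Then
\[
c_j(\pi_a)=p_a^{-1}\cov_{\mu_t}\big(F,\ \ind_{x_j=a}\,(w_j^{\pi_a}-1)\big).
\]
With $\hat g_j=g_j-\mu_t(g_j)$, we have $w_j^{\pi_a}=e^{-2a\hat g_j}/\pi_a(e^{-2a\hat g_j})$. The denominator is at least $\exp(-4\mu_t(|\hat g_j|))\ge c$. So \eqref{fieldcov} applies again, and gives $\Xi(t)\le C\Upsilon(t)$.

The two bounds together give $-\Upsilon'(t)\le Ce^{-t}(\cE+\Upsilon(t))$. Since $\Upsilon(t)\to0$ as $t\to\infty$, we conclude that $\var_\mu F=\Upsilon(0)\le e^C\cE$. Thus $\CP\le e^C$, and Theorem \ref{thm:gap} completes the proof.
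\end{proof}

\section{Proof of Theorem \ref{thm:pair}}
\subsection{Proof of part (a)}
We view stochastic localization as the observation of $\eta$ in Gaussian noise \cite{EM}. The observation used in \cite{CCP} decouples the spins. We compare it with a more informative observation, which changes only the external fields. Guo and Pan \cite{GP} make an analogous comparison between two observations of a random edge set.

Let $\mu=\mu^h$ and $\eta\sim\nu$. For an observation $Y$ of $\eta$, write $\nu_Y$ and $\mu_Y$ for the posterior laws under the priors $\nu$ and $\mu$. By the chain rule, $\E D(\nu_Y|\mu_Y)$ equals $D(\nu|\mu)$ minus the relative entropy between the two laws of $Y$. So it can only increase if $Y$ is replaced by a random function of $Y$. The same reasoning gives $\E D_A(\nu_Y|\mu_Y)\le D_A(\nu|\mu)$.

Let $Y_s=s\eta+B_s$, where $B$ is a standard Brownian motion. Since $|\eta|^2=n$ is constant, $\mu_{Y_s}=\mu^{h+Y_s}$. It\^o's formula gives
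\[
\frac d{ds}\E D(\nu_{Y_s}|\mu_{Y_s})=-\frac12\,\E|\nu_{Y_s}(\eta)-\mu_{Y_s}(\eta)|^2;
\]
see \cite{CE} or the proof of \cite[Lemma 3.2]{CCP}. All tilts of $\mu$ have covariance at most $R/2$. By Legendre duality, $|\nu_{Y_s}(\eta)-\mu_{Y_s}(\eta)|^2\le R\,D(\nu_{Y_s}|\mu_{Y_s})$. Hence $\E D(\nu_{Y_s}|\mu_{Y_s})\ge e^{-Rs/2}D(\nu|\mu)$.

The case $\Gamma=0$ is Shearer's inequality, so assume $\Gamma\ne0$. Put $t=2(\lambda_{\max}(\Gamma)-\lambda_{\min}(\Gamma))$ and $N=2(\Gamma-\lambda_{\min}(\Gamma)I)$, so that $0\preceq N\preceq tI$. With $Z$ an independent standard Gaussian vector, let
\[
Y'=t^{-1}NY_t+(N-N^2/t)^{1/2}Z.
\]
Given $\eta$, this vector is Gaussian with mean $N\eta$ and covariance $N$. Therefore $\mu_{Y'}\propto\mu\cdot\exp(\scalar{Y'}\eta-\frac12\scalar\eta{N\eta})$, which is a product measure. Shearer's inequality for $\mu_{Y'}$ now yields
\[
\gamma(\alpha)\,e^{-Rt/2}D(\nu|\mu)\le\gamma(\alpha)\,\E D(\nu_{Y'}|\mu_{Y'})\le\sum_A\alpha_AD_A(\nu|\mu).
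\]
This proves (a).

\subsection{Proof of part (b)}
The bound $C_2\le\CS$ follows by linearization. The bound $R\le L$ follows from $\var f_i(\sigma_i)\le\frac12\sum_af_i(a)^2$. For the middle inequality we use Bradley's argument with random signs \cite{Bra}.

Apply \eqref{twoblock} to a function of $\sigma_A$. It shows that the correlation between such a function and any function of $\sigma_{A^c}$ is at most $\vartheta=(1-1/C_2)^{1/2}$ in absolute value. Let $U=\sum_{i\in A}f_i(\sigma_i)$ and $U'=\sum_{i\notin A}f_i(\sigma_i)$. Then the variances of $U+U'$ and $U-U'$ differ by a factor of at most $(1+\vartheta)/(1-\vartheta)\le4C_2$. The average of $\var(U-U')$ over all $A\subset V$ is $\sum_i\var f_i(\sigma_i)$. Hence $L\le4C_2$.

\subsection{Proof of part (c)}
We first reduce to two-valued spins. Choose $a_i\in[q-1]$ independently and uniformly, and restrict $\sigma_i$ to the values $\{a_i,q\}$. The restricted measures are limits of measures $\mu^h$, so they satisfy \eqref{linear}. They form an Ising model with $H(x)=\frac12\scalar x{Jx}$ and $J_{ij}=\frac12\Gamma(i,a_i;j,a_j)$. Let $\Pi$ be the projection onto the coordinates $(i,a_i)$. Then $\Gamma=(q-1)^2\,\E[\Pi\Gamma\Pi]$ and $\|\Pi\Gamma\Pi\|=2\|J\|$. So it suffices to bound $\|J\|$ in terms of $L$.

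Below, $C$ depends only on $L$. For $U\subset V$, the Ising model defined by the submatrix $J_U$ also satisfies \eqref{linear} for all fields, since it is obtained by pinning the other sites. At zero field its covariance matrix lies between $L^{-1}I$ and $LI$.

\emph{Step 1: every row of $J$ has norm at most $L^3$.}
Fix $i$, and let $m_j=\mu^0(x_ix_j)$ for $j\ne i$. Then $|m|\le L$. Applying \eqref{linear} to $x_i\pm x_j$ gives $1-|m_j|\ge1/L$. By symmetry, $m$ is the mean of the model on $V\setminus\{i\}$ in the field $(J_{ij})_{j\ne i}$. In that model the field is a smooth function of the mean, and it vanishes at mean zero. Its derivative is the inverse covariance matrix. At the mean $sm$, with $s\in[0,1]$, \eqref{linear} shows that the covariance is at least $L^{-1}\diag(1-s^2m_j^2)\succeq L^{-2}I$. Integrating in $s$ gives $|(J_{ij})_j|\le L^2|m|\le L^3$.

\emph{Step 2: $J\preceq CI$.}
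Work at zero field, where $g=Jx$. Let $T_i=\frac12x_i(1+e^{-2x_ig_i})$. Conditioning on all spins but $x_i$ shows that, for every $F$,
\[
\mu^0(T_iF)=\mu^0(\partial_iF),\qquad\mu^0(T_i^2)=\mu^0(\cosh^2g_i),\qquad\mu^0(e^{-2x_ig_i})=1.
\]
All tilts have covariance at most $LI$, so linear functions are sub-Gaussian. With Step 1, this gives $\mu^0(T_i^2)\le C$. For $i\ne j$ we have
\[
\partial_iT_j=-\tfrac14x_ix_j\,e^{-2x_jg_j}\big(e^{4x_ix_jJ_{ij}}-1\big),
\]
and hence $|\mu^0(T_iT_j)+J_{ij}|\le CJ_{ij}^2$. By Step 1, the matrix $(\mu^0(T_iT_j))_{i,j}$ differs from $-J$ by a symmetric matrix with bounded absolute row sums. It is also positive semidefinite. So $J\preceq CI$.

\emph{Step 3: submatrices with small rows.}
Put $K_1=L(L+2)$. We claim that there is $r\in(0,1]$, depending only on $L$, such that $\|J_U\|\le K_1$ whenever all rows of $J_U$ have norm at most $r$.

We argue by induction on $|U|$. Removing one site changes the norm by at most $r$, so the induction hypothesis gives $\|J_U\|\le K_1+1$. By parts (a) and (b), the model on $U$ then has $\CP\le C$. Consider this model at zero field. Let $\Sigma$ be its covariance matrix, and put $g=J_Ux$ and $\varphi(t)=t-\tanh t$. The matrix $\Lambda=\E[(x-\tanh g)\,x^{\sf T}]$ is diagonal, with entries in $[0,1]$. Since $x-\tanh g=x-J_Ux+\varphi(g)$, we have
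\[
J_U\Sigma=\Sigma-\Lambda+\cov(\varphi(g),x).
\]
Now $|\varphi'(t)|,|\varphi''(t)|\le2|t|$, and $\E g_i^2\le Lr^2$. We use the Poincar\'e inequality and Lemma \ref{lem:chain} with $b_i=2|u_i|(|g_i|+2r)$. This gives $\var\scalar u{\varphi(g)}\le Cr^2|u|^2$. So $\|\cov(\varphi(g),x)\|\le Cr\le1$ if $r$ is small enough. Then $\|J_U\Sigma\|\le L+2$. Since $\|\Sigma^{-1}\|\le L$, the claim follows.

\emph{Step 4: conclusion.}
Let $k=\lceil L^6/r^2\rceil$. Partition $V$ into $k$ classes $U_1,\dots,U_k$ so as to minimize the sum of $J_{ij}^2$ over pairs in the same class. Moving a site to another class cannot decrease this sum. So each row of each $J_{U_l}$ has squared norm at most $L^6/k\le r^2$. By Step 3, $\|J_{U_l}\|\le K_1$.

By Step 2 the matrix $CI-J$ is positive semidefinite. Its norm is therefore at most the sum of the norms of its diagonal blocks, which is at most $k(C+K_1)$. This bounds $\|J\|$ in terms of $L$ and proves (c). \qed

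\end{document}
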